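# A Geometric Series Behind the Final Ascent: An Elementary Proof of the Label Noise Variance Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, the test loss of a network can rise again at large width. Xue, Whitecross and Mirzasoleiman explain this *final ascent* by an exact asymptotic formula for the noise-dependent variance of random feature ridge regression. Their proof combines an operator norm perturbation argument, the Marchenko–Pastur law and a spectral integral. We give a short proof of the full theorem that needs none of these. By symmetry, the variance is determined by a single linear system. After a rotation of the first layer, the vector $(r,r^2,r^3,\dots)$ solves this system up to a vanishing residual, and the formula follows by summing a geometric series. The same vector also yields their theorem on model density.

## 1 Introduction

Large networks are often trained on unreliable labels, so it is useful to know how noise changes the value of additional width. Random feature regression is a model in which this can be calculated exactly. For a two-layer linear network with clean labels, Yang et al. (2020) found a decreasing bias and a unimodal variance. Xue et al. (2022) calculated the extra variance caused by label noise. This formula, their Theorem 3.1, is the basis of their explanation of the final ascent.

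Their derivation has three stages. A seven-term matrix expansion, controlled by operator norm bounds for Gaussian matrices, removes the sample covariance. The Marchenko–Pastur law then turns a trace into an integral. Finally, the integral is evaluated in closed form.

In this note we bypass the spectrum: we write down an approximate solution of one ridge equation and check it. The argument has the following features.

- **It is self-contained.** Its probabilistic inputs are rotation invariance and moments of Gaussian vectors, the law of large numbers, and the variance of a sample mean.
- **The calculation is short.** One quadratic equation and one geometric series give the formula.
- **It has full strength.** It covers every width ratio and every positive ridge parameter, with $n/d\to\infty$ at any rate. It gives convergence of the expectation directly.

## 2 Related Work

**Asymptotics of ridge regression.** The model and the limit are those of Yang et al. (2020), and both theorems below are due to Xue et al. (2022). A standard way to avoid a spectral integral is to differentiate the limiting Stieltjes transform (Dobriban and Wager, 2018). Applied here, it still requires the perturbation step and the Marchenko–Pastur theorem. Even the short proof of the latter by Yaskov (2015) uses martingale concentration, rank-one resolvent updates and a limiting fixed-point equation. For finite $n/d$, related decompositions have been obtained with linear pencils (Adlam and Pennington, 2020), deterministic equivalents (Lin and Dobriban, 2021) and the $S$-transform (Atanasov et al., 2024). We use none of these tools.

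**Bidiagonal models.** Our rotation is the bidiagonalization of Golub and Kahan (1965). Its effect on a Gaussian matrix is classical (Silverstein, 1985; Dumitriu and Edelman, 2002), and we include the short argument. The limiting tridiagonal matrix is known to encode the Marchenko–Pastur law (Dubbs and Edelman, 2015; Duy, 2016), and solving a constant-coefficient recurrence by a geometric sequence is standard. Closest in method is the analysis of conjugate gradients on Wishart systems by Deift and Trogdon (2019), which combines bidiagonalization with spectral limit theorems. Our contribution is to insert the geometric vector directly into the *empirical* ridge equation. One residual estimate then handles both the first layer and the data.

## 3 Theoretical Analysis of the Noise-Dependent Variance

### 3.1 Effect of Width: A Geometric Series

Let the inputs $X\in\mathbb R^{d\times n}$ and the first layer $W\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. The labels are $y=X^\top\theta+\epsilon$, where $\theta\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The test input is $x\sim\mathcal N(0,I_d/d)$, and $X,W,\theta,\epsilon,x$ are independent. The second layer $\hat\beta$ minimizes $\|(WX)^\top\beta-y\|^2+\lambda\|\beta\|^2$, so the prediction is

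$$
f(x)=(Wx)^\top\hat\beta=x^\top(B\theta+A\epsilon),\qquad A=W^\top(WXX^\top W^\top+\lambda I)^{-1}WX,\quad B=AX^\top .
$$

Averaging $(f(x)-x^\top\theta)^2$ and centering $B$ at its mean gives

$$
\mathbf{Risk}=\underbrace{\tfrac1d\|\mathbb EB-I\|_F^2}_{\mathbf{Bias}^2}+\underbrace{\tfrac1d\mathbb E\|B-\mathbb EB\|_F^2}_{\mathbf{Variance}_{\rm clean}}+\underbrace{\tfrac{\sigma^2}d\mathbb E\|A\|_F^2}_{\mathbf{Variance}_{\rm noise}}. \tag{1}
$$

**Theorem 3.1** (Xue et al., 2022)**.** *Fix $\gamma,\lambda_0>0$ and $\kappa\ge0$, and set $\lambda=\frac nd\lambda_0$ and $\sigma^2=\frac nd\kappa$. If $d\to\infty$, $p/d\to\gamma$ and $n/d\to\infty$, then*

$$
\mathbf{Variance}_{\rm noise}\to\frac\kappa2\left(\gamma+2\lambda_0+1-\frac{\gamma^2+(3\lambda_0-2)\gamma+2\lambda_0^2+3\lambda_0+1}{\sqrt{\gamma^2+(2\lambda_0-2)\gamma+\lambda_0^2+2\lambda_0+1}}\right).
$$

The proof is in Appendix A.1. To shorten the formula, put

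$$
s=1+\gamma+\lambda_0,\qquad D=\sqrt{s^2-4\gamma},\qquad b=\frac{s-D}2,\qquad m=b-\frac{\lambda_0b}{D}. \tag{2}
$$

Then $m=\frac12\big(s+\lambda_0-(D^2+\lambda_0s)/D\big)$, so the stated limit is $\kappa m$.

**The Square Root Comes From a Recurrence.** In suitable coordinates, $WW^\top+\lambda_0I$ is tridiagonal, and its rows approach $(-\sqrt\gamma,\ s,\ -\sqrt\gamma)$. Such a row annihilates the sequence $r^k$ when $\sqrt\gamma\,r^2-sr+\sqrt\gamma=0$. The discriminant of this equation is $D^2$. In terms of its smaller root, $m=\sqrt\gamma\,r-\lambda_0\sum_{k\ge1}r^{2k}$.

### 3.2 Effect of Density: The Same Vector Suffices

Xue et al. also study the masked network $f(x)=\mu^\top(V\odot M)Wx$. Here $\mu\sim\mathcal N(0,I_q/q)$, and the mask $M\in\{0,1\}^{q\times p}$ has i.i.d. Bernoulli$(\alpha)$ entries. They are independent of each other and of everything above. Only $V$ is trained, with squared loss and penalty $\lambda\|V\|_F^2$. Expectations now include $\mu$ and $M$.

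**Theorem 3.2** (Xue et al., 2022, with the limits written out)**.** *In the setting of Theorem 3.1,*

$$
\big(\mathbf{Bias}^2,\ \mathbf{Variance}_{\rm clean},\ \mathbf{Variance}_{\rm noise}\big)\to\big((1-b)^2,\ m-b^2,\ \kappa m\big).
$$

*For the masked network with fixed $\alpha\in(0,1]$ and $q\to\infty$ at any rate, the same limits hold with $\lambda_0/\alpha$ in place of $\lambda_0$ in (2). In both cases the risk tends to the sum of the three limits.*

The proof is in Appendix A.2, and Theorem 3.1 does not depend on it. The piecewise expression for $\mathbf{Variance}_{\rm clean}$ quoted in the appendix of Xue et al. differs from $m-b^2$. It appears to be misprinted, since it is negative for large $\gamma$.

## 4 Conclusion and Discussion

The variance formula behind the final ascent can be proved by checking one explicit vector, without determining any eigenvalue distribution. The same vector gives the bias, the clean variance and the effect of masking. The argument uses two hypotheses of the original theorem in an essential way: the Gaussian first layer permits the rotation, and $n/d\to\infty$ makes the sampling error vanish. We make no claim for finite $n/d$.

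## Appendix A: Proofs of the Theoretical Results

**Notation.** We write $e_1$ for the first coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\chi_j$ for the length of a standard Gaussian vector in $\mathbb R^j$. Set

$$
Z=\sqrt{d/n}\,X,\qquad F=WZ,\qquad w=We_1,\qquad z=F^\top(FF^\top+\lambda_0I)^{-1}w .
$$

Thus $Z$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $z=\sqrt{n/d}\,A^\top e_1$. Let $r=b/\sqrt\gamma$. Since $(s-D)(s+D)=4\gamma$ and $0<D<s$,

$$
\sqrt\gamma\,(r^{-1}+r)=s,\qquad \sqrt\gamma\,(r^{-1}-r)=D,\qquad 0<r<1. \tag{3}
$$

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *There is a vector $v\in\mathbb R^p$, depending only on $W$, such that in mean square*

$$
\rho:=(WW^\top+\lambda_0I)v-w\to0\qquad\text{and}\qquad\|W^\top v\|^2\to m .
$$

*Proof.* Multiply $W$ on the left by a reflection that sends its first column to a positive multiple of $e_1$. Then apply a reflection to columns $2,\dots,d$ so that the rest of the first row becomes one negative entry followed by zeros. Each reflection is independent of the other columns or rows on which it acts. Hence the lower right $(p-1)\times(d-1)$ block still has i.i.d. $\mathcal N(0,1/d)$ entries. Repeat on that block until the rows or columns run out. This gives orthogonal matrices $U,O$ with $Oe_1=e_1$ such that the only nonzero entries of $H=UWO$ are

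$$
H_{kk}\sim\chi_{p-k+1}/\sqrt d,\qquad H_{k,k+1}\sim-\chi_{d-k}/\sqrt d .
$$

Each moment of these entries is bounded uniformly in $k$ and $d$. For fixed $k$, the law of large numbers gives $H_{kk}\to\sqrt\gamma$ and $H_{k,k+1}\to-1$ in probability. So $HH^\top+\lambda_0I$ is tridiagonal, and its entries have uniformly bounded second moments. In mean square, each fixed diagonal entry tends to $s$ and each adjacent entry tends to $-\sqrt\gamma$.

Take

$$
u=(r,r^2,\dots,r^p)^\top,\qquad v=U^\top u .
$$

Then $U\rho=(HH^\top+\lambda_0I)u-H_{11}e_1$. For fixed $k$, its $k$-th coordinate tends in mean square to

$$
-\sqrt\gamma\,r^{k-1}+s\,r^k-\sqrt\gamma\,r^{k+1},
$$

which is zero by (3). (For $k=1$, the first term comes from $-H_{11}$.) The second moment of this coordinate is at most $Cr^{2k}$, with $C$ independent of $k$ and $d$. Dominated convergence for the sum over $k$ gives $\mathbb E\|\rho\|^2\to0$.

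Finally, $v^\top w=rH_{11}$ and $\|v\|^2=\sum_{k\le p}r^{2k}$. Therefore, in mean square,

$$
\|W^\top v\|^2=v^\top w-\lambda_0\|v\|^2+v^\top\rho\ \to\ \sqrt\gamma\,r-\frac{\lambda_0r^2}{1-r^2}\overset{(3)}{=}b-\frac{\lambda_0b}D=m.\qquad\square
$$

**Corollary A.2.** *With $a=W^\top v$, we have $\mathbb E\|z-Z^\top a\|^2\to0$.*

*Proof.* Since $Z^\top a=F^\top v$,

$$
Z^\top a-z=F^\top(FF^\top+\lambda_0I)^{-1}\big[(FF^\top+\lambda_0I)v-w\big]. \tag{4}
$$

The matrix in front of the bracket has singular values of the form $t/(t^2+\lambda_0)\le1/(2\sqrt{\lambda_0})$. The bracket equals $\rho+W(ZZ^\top-I)a$, so it remains to bound the second summand.

Given $W$, the vector $WZZ^\top a$ is the average of $n$ independent copies of $(g^\top a)Wg$, where $g\sim\mathcal N(0,I_d)$, and its mean is $Wa$. By Cauchy–Schwarz, centered Gaussian variables satisfy $\mathbb E\xi^2\eta^2\le3\,\mathbb E\xi^2\,\mathbb E\eta^2$. Applying this to each coordinate gives

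$$
\mathbb E\|W(ZZ^\top-I)a\|^2\le\frac3n\,\mathbb E\big[\|W\|_F^2\|a\|^2\big]\le\frac3n\sqrt{\mathbb E\|W\|_F^4\;\mathbb E\|a\|^4}=O(d/n)\to0. \tag{5}
$$

Here $\mathbb E\|W\|_F^4=p^2+2p/d$, and $\mathbb E\|a\|^4\to m^2$ by Lemma A.1. $\square$

*Proof of Theorem 3.1.* Permuting the input coordinates preserves the law of $(W,X)$ and permutes the rows of $A$. Hence

$$
\mathbf{Variance}_{\rm noise}=\sigma^2\,\mathbb E\|A^\top e_1\|^2=\kappa\,\mathbb E\|z\|^2 .
$$

Since $Z$ is independent of $a$ and $\mathbb EZZ^\top=I$, we have $\mathbb E\|Z^\top a\|^2=\mathbb E\|a\|^2\to m$. Corollary A.2 and the triangle inequality in $L^2$ give $\mathbb E\|z\|^2\to m$. $\blacksquare$

### A.2 Proof of Theorem 3.2

**Reduction to two layers.** Let $T$ be the nonnegative diagonal matrix with $T_{jj}^2=\alpha^{-1}\sum_i\mu_i^2M_{ij}$. Column $j$ of $V$ affects the prediction only through its inner product with $(\mu_iM_{ij})_i$, a vector of length $\sqrt\alpha\,T_{jj}$. At the optimum the column is therefore parallel to that vector. Write its signed length as $\beta_j/\sqrt\alpha$. The prediction becomes $(TWx)^\top\beta$ and the penalty becomes $(\lambda/\alpha)\|\beta\|^2$.

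So the masked network is a two-layer network with first layer $TW$ and parameter $\lambda_0/\alpha$. From now on $v,a,r,b,m$ refer to this parameter, and $A_T,B_T,z_T$ are the analogues of $A,B,z$. The argument below also covers the original network, by taking $T=I$ and $\alpha=1$.

For a fixed orthogonal $Q$, the substitution $(W,X)\mapsto(WQ^\top,QX)$ preserves the law and sends $(A_T,B_T)$ to $(QA_T,QB_TQ^\top)$. In particular, $\mathbb EB_T$ is a multiple of $I$. Since $B_T^\top e_1=Zz_T$, the three terms of (1) are

$$
(1-\mathbb E\,e_1^\top Zz_T)^2,\qquad \mathbb E\|Zz_T\|^2-(\mathbb E\,e_1^\top Zz_T)^2,\qquad \kappa\,\mathbb E\|z_T\|^2. \tag{6}
$$

**Moment bounds.** For this theorem only, we use a standard estimate: a $k\times l$ matrix $G$ with i.i.d. standard Gaussian entries satisfies $\mathbb P(\|G\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$ for $t>0$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\|W\|$ and $\|Z\|$ have bounded moments of every order. So does $\|T\|\le\|\mu\|/\sqrt\alpha$.

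Write $h\approx h'$ when $\|h-h'\|\to0$ in probability. This relation is preserved under multiplication by $W$, $Z$, $T$ and their transposes. Every vector below has norm bounded by a fixed polynomial in $\|W\|,\|Z\|,\|T\|$, so for these vectors $\approx$ also implies convergence in mean square.

**Checking the vector.** Each $T_{jj}^2$ has mean $1$ and variance at most $3/(\alpha q)$. Since $|t-1|\le|t^2-1|$ for $t\ge0$, any vector $h$ independent of $T$ satisfies

$$
\mathbb E\|(T-I)h\|^2\le\frac3{\alpha q}\,\mathbb E\|h\|^2 .
$$

Applying this to $h=v$, $h=w$ and $h=FF^\top v$ gives

$$
\Big(TFF^\top T+\frac{\lambda_0}\alpha I\Big)v-Tw\ \approx\ \Big(FF^\top+\frac{\lambda_0}\alpha I\Big)v-w\ \approx\ 0,
$$

where the last step was shown in the proof of Corollary A.2. Identity (4), with $(TF,Tw,\lambda_0/\alpha)$ in place of $(F,w,\lambda_0)$, now yields

$$
z_T\approx F^\top Tv\approx Z^\top a,\qquad Zz_T\approx ZZ^\top a\approx a .
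$$

The final step is estimate (5) with the leading factor $W$ replaced by $I_d$. We already know that $\mathbb E\|Z^\top a\|^2=\mathbb E\|a\|^2\to m$, and $\mathbb E\,e_1^\top a=\mathbb E\,v^\top w=r\,\mathbb EH_{11}\to b$. Substituting these limits into (6) proves the theorem. $\blacksquare$
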